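# The Exact Threshold for Dimension-Free Learning in Continuous DR-submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted gradient ascent reaches the ratio $1-e^{-\gamma}$ for monotone $\gamma$-weakly DR-submodular maximization, and $(1-h)/4$ for non-monotone DR-submodular maximization over a convex set $C$ with $h=\min_{x\in C}\|x\|_\infty$. The number of samples it needs does not depend on the dimension. Existing optimality results for such ratios restrict computation or oracle queries. We remove both restrictions and determine which ratios can be learned from a dimension-free number of samples. For every constraint family closed under refinement, the threshold is exactly the infimum of its symmetry gaps. Gradient ascent on concave envelopes attains this threshold with $O(\sqrt T)$ regret, and no learner exceeds it, even if it sees every sampled function in full. Both boosting ratios are thresholds of this kind. In dimension $n$, exceeding $1-e^{-\gamma}$ takes $\Theta(n)$ samples, and exceeding $(1-h)/4$ takes $\Omega(\sqrt n)$. Finally, the learning threshold can be strictly larger than the query threshold. For monotone DR-submodular objectives under a cardinality constraint of rational density $c\le 1/2$, the two coincide if and only if $1/c$ is an integer. In particular, symmetric instances do not always certify the optimal oracle hardness.

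## 1 Introduction

Many submodular objectives are expectations over users, scenarios or data sets, and must be optimized from samples. Stochastic gradient methods suit this task because their error depends only on the gradient norm and the diameter of the feasible set. Hassani et al. (2017) obtained such a guarantee with ratio $1/2$ for monotone DR-submodular functions. By ascending a non-oblivious auxiliary function, Zhang et al. (2024) reached $1-e^{-\gamma}$ for monotone $\gamma$-weakly DR-submodular functions and $(1-h)/4$ for non-monotone ones. Their method uses $O(1/\epsilon^2)$ samples for additive error $\epsilon$, in every dimension.

The evidence that such ratios cannot be improved comes from query lower bounds (Vondrák, 2013; Harshaw et al., 2019; Mualem and Feldman, 2023). These bounds do not apply to a learner that can examine its samples for as long as it likes. Such a learner can maximize the empirical objective exactly, or use any regularizer. For concave objectives, ratio $1$ is attainable with a dimension-free sample size, and one might expect the same here once computation is free. This leads to the following question.

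> *With unlimited computation, what is the best approximation ratio that can be learned from a number of samples independent of the dimension?*

We answer it for every constraint family closed under refinement. The answer is the symmetry gap, which Vondrák (2013) introduced to prove query lower bounds. For learning, it gives both the lower bound and the algorithm.

**Contributions.**

1. We prove that a ratio is learnable with a dimension-free sample size if and only if it is at most the infimum $\Gamma$ of the symmetry gaps of the problem (Proposition 1, Theorems 1 and 2). The same threshold governs dimension-free online regret.

2. For monotone $\gamma$-weakly DR-submodular functions, every fixed ratio above $1-e^{-\gamma}$ needs $\Omega(n)$ samples, already under a cardinality constraint (Theorem 3). Since $O(n)$ samples suffice for ratio $1$ at fixed accuracy, a slight improvement on boosting costs the same order of data as ratio $1$.

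3. For non-monotone functions over general convex sets, every fixed ratio above $(1-h)/4$ needs $\Omega(\sqrt n)$ samples (Theorem 4).

4. Under the constraint $\sum_i x_i\le cn$ with rational $c\le 1/2$, the query threshold for monotone DR-submodular functions is $1-(1-c)^{1/c}$. We prove that $\Gamma$ equals this number exactly when $1/c$ is an integer, and is strictly larger otherwise (Theorem 5).

**Table 1.** Thresholds for learners with unlimited computation. At the threshold, $O(1/\epsilon^2)$ samples suffice in every row. The last column refers to a fixed larger ratio and a small fixed $\epsilon$.

| Objective | Constraint | Threshold | Samples above it |
|---|---|---|---|
| monotone or general | any family closed under refinement | symmetry gap $\Gamma$ | unbounded |
| monotone, $\gamma$-weak | cardinality, or convex | $1-e^{-\gamma}$ | $\Theta(n)$ |
| general | convex | $(1-h)/4$ | $\Omega(\sqrt n)$ |
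| monotone | density $c$, $1/c\in\mathbb N$ | $1-(1-c)^{1/c}$ | unbounded |
| monotone | density $c$, $1/c\notin\mathbb N$ | larger than $1-(1-c)^{1/c}$ | unbounded |

### 1.1 Related Works

**Boosting and Linearization.** The auxiliary functions of Zhang et al. (2024) descend from the non-oblivious local search of Filmus and Ward (2014). Pedramfar and Aggarwal (2024) abstracted the underlying inequality as upper-linearizability. For non-monotone objectives over down-closed sets, Aggarwal and Du (2026) reached $2\sqrt3-3$. Chen et al. (2027) then characterized the exact query threshold $\chi$ of that problem using *balanced tests*, which replace group symmetry by a first-order condition. These works concern algorithms with limited oracle access.

**Symmetry and Integrality Gaps.** Ene et al. (2013) showed that the symmetry gap equals the integrality gap of a local relaxation for a class of minimization problems. Proposition 1 is the analogue in our setting. Feige et al. (2016) related integrality gaps to oblivious rounding by the minimax argument that we use in Lemma 1. The test in Theorem 2 is modeled on dictatorship tests built from linear programming gaps (Manokaran et al., 2008). Yoshida (2011) proved that such gaps govern constant-time algorithms for bounded-degree constraint satisfaction. We know of no earlier characterization of sample complexity by these gaps.

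**Learning and Generalization.** Karimi et al. (2017) ran stochastic gradient ascent on a concave relaxation of coverage functions. Feldman (2016) used random subfamilies of an exponentially large packing to show that empirical risk minimization can overfit in convex problems. We sample in a similar way, but our bounds apply to all learners. Submodular functions with many planted sets appear in Dobzinski and Vondrák (2013) and Balcan and Harvey (2018), and Appendix D adapts the rank functions of the latter. In optimization from samples (Balkanski et al., 2017), a sample is one function value. Here it is an entire function.

**Dense Cardinality Constraints.** Filmus et al. (2025), building on Feldman et al. (2011), obtained the ratio $1-(1-c)^{1/c}$ and a matching symmetry gap when $1/c$ is an integer. For other densities they obtained a better ratio for coverage functions. Theorem 5 shows that at those densities no symmetric instance matches $1-(1-c)^{1/c}$, whatever monotone submodular function it uses.

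## 2 Preliminaries

### 2.1 Continuous Submodularity

Objectives are continuously differentiable functions $f:[0,1]^n\to\mathbb R_+$, and vector inequalities are coordinatewise. Throughout, $\mathcal F$ is one of the following classes, taken over all dimensions.

- $\mathcal F_\sim$: the **DR-submodular** functions, with $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$.
- $\mathcal F_\gamma$, for $0<\gamma\le1$: the **monotone $\gamma$-weakly DR-submodular** functions, with $\nabla f(x)\ge\gamma\nabla f(y)\ge0$ whenever $x\le y$.

In bounds for $\mathcal F_\sim$ we set $\gamma=1$. Both classes are closed under nonnegative combinations and under substituting averages of variables for variables. Functions in $\mathcal F_\sim$, which contains $\mathcal F_1$, are concave along nonnegative directions.

### 2.2 Notations and Concepts

**Constraints.** A constraint is a nonempty compact convex set $C\subseteq[0,1]^n$. We write $\operatorname{diam}(C)$ for its Euclidean diameter and $h(C)=\min_{x\in C}\|x\|_\infty$.

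**Refinement.** For $x\in[0,1]^{k\times N}$, let $\bar x\in[0,1]^k$ be the vector of means of its $k$ blocks. The $N$-th refinement of $C\subseteq[0,1]^k$ is $C^{(N)}=\{x:\bar x\in C\}$. We let $\mathfrak C$ denote a family closed under refinement. Examples are all cubes, all down-closed sets, all sets with a given $h(C)$, and all cardinality constraints of a given density.

**Concave Envelope.** Let $f^+(p)=\max\{\mathbb E f(Y):\mathbb EY=p\}$, where $Y$ ranges over random points of the cube. This function is concave and at least $f$. By Carathéodory's theorem, a finitely supported $Y$ attains the maximum.

**Learners.** We call $f$ *normalized* for $C$ if $\sup_{x\in[0,1]^n}\|\nabla f(x)\|_2\cdot\operatorname{diam}(C)\le1$. Let $\mathcal D$ be an unknown, finitely supported distribution on normalized functions in $\mathcal F$, with mean $f_{\mathcal D}$. A learner knows $C$, receives complete descriptions of $T$ independent draws from $\mathcal D$, and returns a possibly random $\hat x\in C$. Its computation is unrestricted.

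**Definition 1.** Let $m(\alpha,\epsilon,C)$ be the least $T$ for which some learner guarantees
$$\mathbb E f_{\mathcal D}(\hat x)\ge\alpha\max_{x\in C}f_{\mathcal D}(x)-\epsilon$$
for every such $\mathcal D$. A ratio $\alpha\in[0,1]$ is *dimension-free learnable* if $\sup_{C\in\mathfrak C}m(\alpha,\epsilon,C)<\infty$ for every $\epsilon>0$.

Hoeffding's inequality on a net of $C$ gives the standard bound
$$m(1,\epsilon,C)=O\big(n\epsilon^{-2}\log(2/\epsilon)\big)\qquad(0<\epsilon\le 1).\tag{1}$$

## 3 Derivation of the Threshold

### 3.1 The Envelope Gap and the Symmetry Gap

The threshold measures the loss from replacing each term of a sum by its own concave envelope.

**Definition 2.** The *envelope gap* is
$$\Gamma=\Gamma(\mathcal F,\mathfrak C)=\inf\frac{\max_{x\in C}\sum_j f_j(x)}{\max_{p\in C}\sum_j f_j^+(p)}.$$
The infimum is over $C\in\mathfrak C$ and finite lists $f_j\in\mathcal F$ with positive denominator.

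**Remark 1.** Zhang et al. (2024, Section 3) construct functions $F$ such that
$$\langle\nabla F(p),y-p\rangle\ge\alpha f(y)-f(\phi(p))\quad\text{for all }p,y\text{ in the cube}.$$
For $\mathcal F_\gamma$ they have $\alpha=1-e^{-\gamma}$ and $\phi(p)=p$. For $\mathcal F_\sim$ they have $\alpha=(1-h(C))/4$ and $\phi(p)=(p+\underline x)/2$, where $\underline x\in C$ attains $h(C)$. Averaging over a random $y$ with mean $p$ gives $f(\phi(p))\ge\alpha f^+(p)$. Hence their ratios are lower bounds on the corresponding envelope gaps.

A *symmetric instance* consists of $f\in\mathcal F$, $C\in\mathfrak C$ with $\max_C f>0$, and a group of coordinate permutations preserving both. Its *symmetry gap* is the maximum of $f$ over the invariant points of $C$, divided by $\max_C f$. This is the continuous form of Vondrák's definition.

**Proposition 1** (Proof in Appendix B.2). *$\Gamma$ is the infimum of the symmetry gaps of all symmetric instances.*

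### 3.2 Gradient Ascent on Concave Envelopes

We need a rounding rule that does not depend on the objective, and a dimension-free bound on supergradients.

**Lemma 1** (Proof in Appendix B.1). *For every $C\in\mathfrak C$ and $p\in C$, there is a distribution $\nu_p$ on $C$ with $\mathbb E_{x\sim\nu_p}f(x)\ge\Gamma f^+(p)$ for all $f\in\mathcal F$ simultaneously.*

**Lemma 2** (Proof in Appendix B.1). *If $f\in\mathcal F$ and $\|\nabla f\|_2\le G$, then at every point of the cube $f^+$ has a supergradient of norm at most $\sqrt2G/\gamma$.*

> **Algorithm 1: Envelope Gradient Ascent.** Choose any $p_1\in C$. For $t=1,\dots,T$:
> 1. Play $x_t\sim\nu_{p_t}$ and observe $f_t$.
> 2. Take a supergradient $g_t$ of $f_t^+$ at $p_t$, as in Lemma 2.
> 3. Let $p_{t+1}$ be the Euclidean projection of $p_t+\frac{\gamma\operatorname{diam}(C)^2}{\sqrt{2T}}\,g_t$ onto $C$.

**Theorem 1** (Proof in Appendix B.1). *For every $C\in\mathfrak C$ and every fixed sequence of normalized $f_1,\dots,f_T\in\mathcal F$, Algorithm 1 satisfies*
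$$\Gamma\max_{x\in C}\sum_{t=1}^T f_t(x)-\sum_{t=1}^T\mathbb E f_t(x_t)\le\frac{\sqrt{2T}}{\gamma}.$$
*Consequently, $m(\Gamma,\epsilon,C)\le\lceil 2/(\gamma\epsilon)^2\rceil$.*

### 3.3 A Matching Lower Bound

**Theorem 2** (Proof in Appendix B.3). *If $\Gamma<\alpha\le1$, there is an $\epsilon>0$ with $\sup_{C\in\mathfrak C}m(\alpha,\epsilon,C)=\infty$. Hence $\alpha$ is dimension-free learnable if and only if $\alpha\le\Gamma$.*

**Remark 2.** A query lower bound hides one good solution, but our learner would find it in a single sample. We therefore give each sample many good solutions, only one of which is good for the population. The learner cannot identify that one. The proof shows that combining candidates gains essentially nothing over using a symmetric point.

**Remark 3.** Returning a uniformly random iterate turns an online algorithm into a learner. So an $o(T)$ bound on $\alpha$-regret that is uniform over $\mathfrak C$ also exists exactly when $\alpha\le\Gamma$.

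## 4 Applications

Theorem 2 is general, but its sample bound grows very slowly with the dimension. We now prove polynomial bounds for the two settings of Zhang et al. (2024), and then compare $\Gamma$ with the query threshold.

### 4.1 Monotone Objectives

**Theorem 3** (Proof in Appendix C). *Let $\mathcal F=\mathcal F_\gamma$ and $1-e^{-\gamma}<\alpha\le1$. There are an integer $d$ and constants $\epsilon,c_0>0$ such that, for all large $k$, with $n=dk$ and $C=\{x\in[0,1]^n:\sum_i x_i\le k\}$,*
$$m(\alpha,\epsilon,C)\ge c_0n.$$

**Remark 4.** Together with (1), this shows that the sample complexity at small fixed accuracy jumps from $O(1)$ to $\Theta(n)$ exactly at $1-e^{-\gamma}$. The good solutions in the proof are integral. For $\gamma=1$, the bound therefore also holds for monotone submodular set functions with marginals $O(1/k)$ and optimum $\Theta(1)$.

### 4.2 Non-monotone Objectives

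**Theorem 4** (Proof in Appendix D). *Let $\mathcal F=\mathcal F_\sim$, $0\le h<1$ and $(1-h)/4<\alpha\le1$. There are constants $\epsilon,c_0>0$ and, for infinitely many $n$, a polytope $C\subseteq[0,1]^n$ with $h(C)=h$ such that*
$$m(\alpha,\epsilon,C)\ge c_0\sqrt n.$$

**Remark 5.** The functions in Theorems 3 and 4 are $L$-smooth with $L\operatorname{diam}(C)^2$ bounded independently of $n$. A smoothness assumption therefore does not remove either barrier. Among dimension-free learners, boosted gradient ascent has the best possible ratio in both settings.

### 4.3 Separating Samples from Queries

For $0<c<1$, let $\mathfrak C_c$ consist of the sets $\{x\in[0,1]^n:\sum_i x_i\le cn\}$ for $n\ge1$. Put
$$\beta(c)=1-(1-c)^{1/c}.$$

**Theorem 5** (Proof in Appendix E.2). *If $1/c$ is an integer, then $\Gamma(\mathcal F_1,\mathfrak C_c)=\beta(c)$. Otherwise, $\Gamma(\mathcal F_1,\mathfrak C_c)>\beta(c)$.*

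The main step concerns the correlation gap at uniform marginals.

**Lemma 3** (Proof in Appendix E.1). *If $1/c$ is not an integer, there is a $\delta_c>0$ such that, in every dimension,*
$$f(c\mathbf 1)\ge(\beta(c)+\delta_c)\,f^+(c\mathbf 1)\qquad\text{for all }f\in\mathcal F_1.$$

Suppose the lemma fails. After normalization, $1-f((1-t)\mathbf 1)$ then approaches $t^{1/c}$. Using many independent draws from the distribution that attains $f^+$, we show that coordinates appearing together in a draw cannot interact. At most $\lfloor1/c\rfloor$ coordinates can avoid one another in all draws. This forces $t^{1/c}$ to be a polynomial.

Measured continuous greedy approaches $\beta(c)$ with polynomially many queries (Feldman et al., 2011; Filmus et al., 2025). The matching bound below is a direct application of the balanced-test method of Chen et al. (2027). We prove it for completeness.

**Proposition 2** (Proof in Appendix E.3). *Let $c\le1/2$ be rational and $\alpha>\beta(c)$. An $\alpha$-approximation for $\mathcal F_1$ over $\mathfrak C_c$ needs $e^{\Omega(n)}$ value and gradient queries when $cn$ is an integer. This holds even for normalized functions with optimum $\Omega(1)$.*

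**Remark 6.** At $c=2/5$, for example, a constant number of samples suffices to beat every algorithm that makes subexponentially many queries. By Proposition 1, all symmetric instances of this density have gap bounded away from the true query threshold. This includes all multilinear extensions of monotone submodular set functions. So first-order balance is strictly more powerful than symmetry as a source of hard instances.

## 5 Conclusion

The symmetry gap determines which ratios can be learned without dependence on the dimension. The ratios $1-e^{-\gamma}$ and $(1-h)/4$ of boosted gradient ascent are therefore limits imposed by the data, whatever computation is available. For other constraints, more computation can give a better ratio.

Three questions remain. Above $(1-h)/4$, our bounds leave the sample complexity between $\sqrt n$ and $n$. The margin $\delta_c$ comes from compactness and is not explicit. We also do not know whether $\Gamma$ equals the query threshold $\chi$ for non-monotone objectives over down-closed sets.

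## Appendix A. Technical Lemmas

All our sample lower bounds use the following experiment. There is a function $f_B$ for each $B\subseteq[R]$, and a parameter $\theta\in(0,1)$. Under $\mathcal D_\ell$, the set $B$ contains $\ell$ and contains each other index independently with probability $\theta$. The hidden index $\ell$ is uniform on $[R]$. We reveal the sampled sets $B_1,\dots,B_T$ themselves, which can only help the learner.

**Lemma 4.** *Given the samples and the learner's output, $\ell$ is uniform on $I=\bigcap_tB_t$. If $R\ge\theta^{-T-1}$, then $\mathbb E[1/|I|]\le\theta$.*

*Proof.* The probability of $B$ under $\mathcal D_\ell$ is $\mathbb 1[\ell\in B]\,\theta^{|B|-1}(1-\theta)^{R-|B|}$, which gives the first claim. Since $|I|-1$ is binomial with parameters $R-1$ and $\theta^T$, we have $\mathbb E[1/|I|]\le1/(R\theta^T)$. ∎

**Lemma 5.** *Suppose that every $f_B\in\mathcal F$ satisfies $\|\nabla f_B\|_2\operatorname{diam}(C)\le S$, and that $f_B\le2$ on $C$. Let $v_0,v_1\in[0,1]$ and $K\ge1$, and assume:*

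1. *For each $\ell$ there is an $x^\ell\in C$ with $f_B(x^\ell)\ge v_1$ whenever $\ell\in B$.*
2. *Each $x\in C$ has a list $H(x)\subseteq[R]$ of size at most $K$, with $f_B(x)\le v_0$ whenever $B\cap H(x)=\emptyset$.*

*If $\Delta=\alpha v_1-v_0>0$, then*
$$m\Big(\alpha,\frac{\Delta}{2S},C\Big)>\frac{\ln R}{\ln(16K/\Delta)}-1.$$

*Proof.* Take $\theta=\Delta/(16K)$ and suppose that $R\ge\theta^{-T-1}$. By Lemma 4, a fresh $B\sim\mathcal D_\ell$ meets $H(\hat x)$ with probability at most $K\theta+K\,\mathbb E[1/|I|]\le2K\theta$. So for some $\ell$ the expected value of the output is at most $v_0+4K\theta<\alpha v_1-\Delta/2$. The optimum is at least $v_1$. Dividing all functions by $S$ completes the proof. ∎

**Lemma 6.** *Let $d\ge3$ and $\eta=2/d$. There is a family $\mathcal A$ of $\lfloor e^{k/(6d)}\rfloor$ subsets of $[dk]$, each of size $k$, with pairwise intersections of size at most $\eta k$.*

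*Proof.* Form each set by choosing one uniform element from each of $k$ groups of size $d$. By the Chernoff bound, a given pair fails with probability at most $e^{-k/(3d)}$. Apply a union bound. ∎

For $x\in[0,1]^{dk}$ and $A\subseteq[dk]$, we write
$$x_A=\frac1k\sum_{i\in A}x_i,\qquad y(x)=\frac1k\sum_{i=1}^{dk}x_i.$$

A function $Q$ has *increasing increments* if $Q(z+v)-Q(z)\le Q(z'+v)-Q(z')$ whenever $z\le z'$ and $v\ge0$.

**Lemma 7.** *If a continuous function with increasing increments is affine on the main diagonal of a box, then it is affine on the box.*

*Proof.* After rescaling and dropping constant coordinates, the box is $[0,1]^N$. Fix $0<s\le1/2$. Move from $0$ to $s\mathbf 1$ one coordinate at a time, with increments $a_1,\dots,a_N$ of $Q$. Do the same from $(1-s)\mathbf 1$ to $\mathbf 1$, with increments $a_i'$. Then $a_i\le a_i'$ and the two sums agree, so $a_i=a_i'$.

At any point of $[s,1-s]^N$, the increment from raising coordinate $i$ by $s$ lies between $a_i$ and $a_i'$. Hence $Q$ is affine on $(s\mathbb Z)^N\cap[s,1-s]^N$. Let $s$ tend to zero through powers of $1/2$ and use continuity. ∎

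## Appendix B. Proofs in Section 3

### B.1 Proofs of Lemma 1, Lemma 2 and Theorem 1

*Proof of Lemma 1.* Fix $f_1,\dots,f_J\in\mathcal F$. For every probability vector $\lambda$, Definition 2 applied to the functions $\lambda_jf_j$ gives
$$\max_{x\in C}\sum_j\lambda_j\big(f_j(x)-\Gamma f_j^+(p)\big)\ge0.$$
By the minimax theorem, one distribution on $C$ satisfies the required inequality for all of $f_1,\dots,f_J$. The distributions on $C$ form a weakly compact set, and each $f$ imposes a closed condition. The finite intersection property gives one distribution for all $f$. ∎

*Proof of Lemma 2.* Let $w_i=\sup|\partial_if|$. In $\mathcal F_\sim$ we have $\nabla f(\mathbf 1)\le\nabla f\le\nabla f(0)$. In $\mathcal F_\gamma$ we have $0\le\nabla f\le\nabla f(0)/\gamma$. In both cases $\|w\|_2\le\sqrt2G/\gamma$.

Let $Y$ attain $f^+(p)$, and let $p'$ be another point of the cube. Define
$$Y_i'=\begin{cases}Y_i\,p_i'/p_i,&p_i'<p_i,\\ Y_i,&p_i'=p_i,\\ 1-(1-Y_i)(1-p_i')/(1-p_i),&p_i'>p_i.\end{cases}$$
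Then $\mathbb EY'=p'$ and $\mathbb E|Y_i'-Y_i|=|p_i'-p_i|$. Hence $f^+(p)-f^+(p')\le\sum_iw_i|p_i-p_i'|$. Every supergradient at an interior point therefore satisfies $|g_i|\le w_i$. At a boundary point, take a limit of such supergradients. ∎

The same coupling shows that $f^+$ is monotone when $f$ is.

*Proof of Theorem 1.* Online gradient ascent for concave functions (Zinkevich, 2003), with Lemma 2 and the stated step size, gives
$$\sum_t f_t^+(x)-\sum_tf_t^+(p_t)\le\sqrt{2T}/\gamma\qquad(x\in C).$$
Multiply by $\Gamma\le1$, and use $f_t^+\ge f_t$ and Lemma 1. For independent samples, $x_t$ is independent of $f_t$. Returning a uniformly random $x_t$ then gives the sample bound. ∎

### B.2 Proof of Proposition 1

**A discretization.** Fix $C\subseteq[0,1]^k$ in $\mathfrak C$, a finite list $f_j\in\mathcal F$, and a maximizer $p\in C$ of $\sum_jf_j^+$. Put
$$v_0=\max_C\sum_jf_j,\qquad v_1=\sum_jf_j^+(p),\qquad W=\sum_j\max_i\sup|\partial_if_j|.$$
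For an integer $M$ and $a\in[M]$, let $\xi_i(a)=\min\{1,\max\{0,Mp_i-a+1\}\}$. The mean of $\xi_i$ is $p_i$. We claim that there are rational distributions $\pi_j$ on $[M]^{k\times M}$, with every entry uniformly distributed, such that
$$\sum_j\mathbb E_{a\sim\pi_j}f_j\bigg(\Big(\frac1M\sum_{s=1}^M\xi_i(a_{i,s})\Big)_{i\in[k]}\bigg)\ge v_1-\frac{2Wk}{\sqrt M}.\tag{2}$$

To see this, draw $Y$ attaining $f_j^+(p)$. Given $Y$, draw the variables $U_{i,s}$ independently: uniformly from $[0,p_i]$ with probability $Y_i$, and uniformly from $(p_i,1]$ otherwise. Then $a_{i,s}=\lceil MU_{i,s}\rceil$ is uniform on $[M]$. Also, $\xi_i(a_{i,s})=\mathbb 1[U_{i,s}\le p_i]$ except with probability at most $1/M$. The $i$-th average thus differs from $Y_i$ by at most $2/\sqrt M$ in expectation, which gives (2). Finally, the distributions with uniform entries form a rational polytope, and the left side of (2) is linear in them. So each $\pi_j$ can be chosen as a vertex.

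**Symmetry gaps approach $\Gamma$.** Let $R$ be a common denominator of the $\pi_j$. Let $\Omega$ be the set of strings in $[M]^R$ that use every letter equally often. For each $j$, form a $kM\times R$ matrix whose columns have empirical distribution $\pi_j$. Its rows $\omega^{j,i,s}$ belong to $\Omega$. Regard a point of $[0,1]^{k\times\Omega}$ as $k$ functions $x_i:\Omega\to[0,1]$, and define
$$f(x)=\sum_j\mathbb E_\sigma f_j\bigg(\Big(\frac1M\sum_sx_i(\sigma\omega^{j,i,s})\Big)_i\bigg),$$
where $\sigma$ is a uniform permutation of the $R$ positions.

These permutations preserve $f$ and $C^{(|\Omega|)}$, and they act transitively on $\Omega$. An invariant feasible point is therefore constant on each block and has value at most $v_0$. The point $x_i(\omega)=\xi_i(\omega_1)$ has block means $p$, and its value is the left side of (2). Letting $M\to\infty$ shows that the infimum of the symmetry gaps is at most $v_0/v_1$, and hence at most $\Gamma$.

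**Every symmetry gap is at least $\Gamma$.** Take a symmetric instance $(f,C)$ in dimension $k$. Let $p$ be the group average of a maximizer, so that $f^+(p)\ge\max_Cf$. Let $\sigma$ be a uniform permutation of $[k]\times[N]$ among those preserving $O\times[N]$ for every orbit $O$. Put $f_\sigma(x)=f(\overline{x\circ\sigma})$.

The point equal to $p_i$ throughout block $i$ lies in $C^{(N)}$ and is fixed by every $\sigma$. Each $f_\sigma^+$ is at least $\max_Cf$ there. On the other hand, for $x\in C^{(N)}$, the mean of $\overline{x\circ\sigma}$ is the group average of $\bar x$, which is an invariant point of $C$. Each coordinate has variance at most $1/N$. Thus $\mathbb E_\sigma f_\sigma(x)$ exceeds the best invariant value by at most $O(N^{-1/2})$, uniformly in $x$. Apply Definition 2 and let $N\to\infty$. ∎

### B.3 Proof of Theorem 2

Choose an instance as in Appendix B.2 with $\Delta=\alpha v_1-v_0>0$. Choose $M$ large and $\theta$ small enough that
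$$2Wk/\sqrt M\le\Delta/3,\qquad Wk\sqrt{1/M+2\theta}\le\Delta/3.$$
Given $T$, let $R=\lceil\theta^{-T-1}\rceil$, $\Omega=[M]^R$ and $N=|\Omega|$. The constraint is $C^{(N)}$.

**The functions.** Given $B\subseteq[R]$ and $j$, draw a $kM\times R$ matrix with independent columns. Columns in $B$ have distribution $\pi_j$, and the others are uniform. Write $\omega^{i,s}\in\Omega$ for its rows, and set
$$f_B(x)=\sum_j\mathbb E f_j(X_1,\dots,X_k),\qquad X_i=\frac1M\sum_{s=1}^Mx_i(\omega^{i,s}).$$
Then $f_B\in\mathcal F$. Every row is uniform on $\Omega$, so every partial derivative has absolute value at most $W/N$. Hence $\|\nabla f_B\|_2\operatorname{diam}(C^{(N)})\le Wk$, independently of $T$.

**The optimum.** The point $x_i(\omega)=\xi_i(\omega_\ell)$ is feasible. By (2), its value is at least $v_1-\Delta/3$ whenever $\ell\in B$.

**The learner's value.** Fix $x$, $j$ and $\ell$, and draw $B\sim\mathcal D_\ell$. The columns remain independent, and $\mathbb EX_i=\bar x_i$. For $s\ne s'$, the conditional expectation operator between rows $\omega^{i,s}$ and $\omega^{i,s'}$ is a tensor product over positions. Each factor preserves mean-zero functions. Its norm on them is at most $1$ at position $\ell$. At every other position it is at most $\theta$, because that column is uniform with probability $1-\theta$.

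Let $x_i=\sum_{S\subseteq[R]}x_i^S$ be the orthogonal (Efron–Stein) decomposition under the uniform measure on $\Omega$. Then
$$\operatorname{Cov}\big(x_i(\omega^{i,s}),x_i(\omega^{i,s'})\big)\le\sum_{S\ne\emptyset}\theta^{|S\setminus\{\ell\}|}\|x_i^S\|^2\le\theta+\|x_i^{\{\ell\}}\|^2.$$
It follows that $\operatorname{Var}X_i\le1/M+\theta+\|x_i^{\{\ell\}}\|^2$.

Now let $x$ be the learner's output. Since $\sum_\ell\|x_i^{\{\ell\}}\|^2\le1$, Lemma 4 bounds the expectation of the last term by $\theta$. Using $\bar x\in C$ and the Cauchy–Schwarz inequality,
$$\mathbb Ef_{\mathcal D_\ell}(x)\le v_0+Wk\sqrt{1/M+2\theta}\le v_0+\Delta/3.$$
For some $\ell$, the learner therefore falls short of $\alpha$ times the optimum by at least $\Delta/3$. Dividing the functions by $Wk$ proves the theorem with $\epsilon=\Delta/(4Wk)$. ∎

## Appendix C. Proofs in Section 4.1

We prove Theorem 3. The indices in Lemma 5 are the members of the family $\mathcal A$ from Lemma 6. We place a peak at every $A\in B$, and then correct the function where peaks overlap.

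**Scalar functions.** Fix $0<\delta\le1/6$ with $\alpha(1-2\delta)>1-e^{-\gamma}+\delta$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[2\delta,\infty)$. For $s\in[0,1]$, define
$$v(s)=1-\int_0^s\kappa,\qquad\varphi(s)=\frac{\gamma+(1-\gamma)\kappa(2s)}{v(s)},\qquad w(s)=\int_0^s(\varphi-\gamma).$$
Then $\delta\le v\le1$, the function $w$ is nondecreasing, and $w=0$ on $[0,\delta/2]$. Moreover,
$$\varphi\ge\frac\kappa v=-(\ln v)',\qquad\gamma+w(1)\ge\int_{2\delta}^1\frac{ds}{1-s+2\delta}=u_0:=\ln\frac1{2\delta}.\tag{3}$$

Let $\lambda$ be smooth and nonincreasing, equal to $1$ on $(-\infty,u_0]$ and to $0$ on $[u_0+1,\infty)$. Put $\Theta(u)=\int_0^ue^{-t}\lambda(t)\,dt$. Then
$$\Theta''\le-\Theta',\qquad\Theta(u)\le1-e^{-u},\qquad\Theta(u_0)=1-2\delta.$$
For $B\subseteq\mathcal A$, the uncorrected function is
$$g(x)=\Theta(u(x)),\qquad u(x)=\gamma y(x)+\sum_{A\in B}w(x_A).$$

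**Few sets are active.** Call $A\in\mathcal A$ *active* at $x$ if $x_A\ge\delta/2$. Put $y_0=(u_0+1)/\gamma+1$, so that $g$ is constant where $y\ge y_0-1$. Fix an integer $K>2(y_0+1)/\delta$, and take $d$ large enough that $\eta K^2\le1$. Any $K$ members of $\mathcal A$ satisfy $\sum_Ax_A\le y+\eta\binom K2$. Hence fewer than $K$ sets are active wherever $y\le y_0$.

Below, implied constants do not depend on $d$, $k$ or $B$. We choose $d$ last.

**The correction for $\gamma=1$.** Here $w''=\kappa/v^2$, and $k\partial_iu\ge1/v(x_A)$ whenever $i\in A\in B$. We have
$$k^2\partial_{ij}g=\Theta'(u)\sum_{A\in B:\ i,j\in A}w''(x_A)+\Theta''(u)(k\partial_iu)(k\partial_ju).$$
This is nonpositive unless $y\le u_0+1$ and at least two sets $A\in B$ with $x_A>\delta$ contain both $i$ and $j$. In that exceptional case it is at most $K/\delta^2$. Define
$$Z(x)=\lambda(y-1)\sum_{\{A,A'\}\subseteq B}\kappa(2x_A)\,\kappa(2x_{A'})\,(x_{A\cap A'})^2,$$
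where the sum is over pairs of distinct sets, and put
$$f_B=g-\frac K{\delta^2}Z+\delta(1-e^{-y}).$$

Since $x_{A\cap A'}\le\eta$ and fewer than $K^2$ pairs contribute, $Z$ and $k\partial_iZ$ are $O(\eta)$. Also,
$$k^2\partial_{ij}Z=2\lambda(y-1)\sum_{\{A,A'\}\subseteq B:\ i,j\in A\cap A'}\kappa(2x_A)\kappa(2x_{A'})+O(\eta).$$
The main term is nonnegative, and it is at least $2$ in the exceptional case. So where $y\le y_0$,
$$k\partial_if_B\ge\delta e^{-y_0}-O(\eta),\qquad k^2\partial_{ij}f_B\le-\delta e^{-y_0}+O(\eta).$$
Where $y\ge y_0$, both $g$ and $Z$ are constant. Thus $f_B$ is monotone and DR-submodular for large $d$.

**The correction for $\gamma<1$.** Let
$$s_i(x)=\Theta'(u(x))\Big(\gamma+\max_{A\in B:\ i\in A}w'(x_A)\Big),$$
where an empty maximum is zero. We claim that $s_i(x)\ge\gamma s_i(x')$ for $x\le x'$. This is clear if no member of $B$ contains $i$. Otherwise, let $A$ attain the maximum at $x'$. By (3),
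$$u(x')-u(x)\ge\int_{x_A}^{x_A'}\varphi\ge\ln\frac{v(x_A)}{v(x_A')}.$$
Since $e^u\Theta'(u)$ is nonincreasing and $\gamma/v\le\varphi\le1/v$,
$$s_i(x')\le\frac{\Theta'(u(x'))}{v(x_A')}\le\frac{\Theta'(u(x))}{v(x_A)}\le\frac{s_i(x)}\gamma.$$

We now make the scaled gradient close to $s$. For a large constant $\Lambda$, put
$$e_i(x)=\Theta'(u)\bigg[\sum_Aw'(x_A)-\frac1\Lambda\ln\Big(1+\sum_A\big(e^{\Lambda w'(x_A)}-1\big)\Big)\bigg],$$
where both sums run over the sets $A\in B$ containing $i$. Then $e_i\ge0$ and $|k\partial_ig-e_i-s_i|\le(\ln K)/\Lambda$.

Furthermore, $e_i$ vanishes near $x$ unless $y(x)\le y_0$ and $i$ lies in two active sets. At most $K^2\eta k$ coordinates have this property. Therefore the function
$$f_B=g-\frac1k\sum_ix_ie_i+\delta y$$
satisfies
$$|k\partial_if_B-s_i-\delta|\le\frac{\ln K}\Lambda+O_\Lambda(\eta).$$
Choose $\Lambda$, and then $d$, so that the right side is at most $(1-\gamma)\delta/2$. Then $\nabla f_B(x)\ge\gamma\nabla f_B(x')\ge0$ for $x\le x'$.

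**Applying Lemma 5.** In both cases $f_B(0)=0$, so $f_B\in\mathcal F_\gamma$. The subtracted correction is nonnegative and tends to zero uniformly as $d$ grows. For large $d$ we obtain:

- If $A\in B$, then $f_B(\mathbf 1_A)\ge1-2\delta$, by (3).
- If $x\in C$ and no member of $B$ is active at $x$, then $f_B(x)\le1-e^{-\gamma}+\delta$.
- On $C$ we have $f_B\le2$.

Let $H(x)$ be the list of active sets. All first derivatives are $O(1/k)$, all second derivatives are $O(1/k^2)$, and $\operatorname{diam}(C)\le\sqrt{dk}$. Hence $S$ and $L\operatorname{diam}(C)^2$ are bounded independently of $k$. Since $\ln|\mathcal A|=\Omega(n)$ for fixed $d$, Lemma 5 proves the theorem. ∎

## Appendix D. Proofs in Section 4.2

We prove Theorem 4. Fix $\delta\in(0,1)$ with $\alpha(1-\delta)>(1-h)/4+4\sqrt\delta$, and let $K=\lceil2/\delta\rceil$. Choose $d$ with $2K\eta\le\delta$ and $1-1/d\ge h$. Take $\mathcal A$ from Lemma 6.

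**An inner function.** For $a\in[0,1]^{dk}$ and $J,B\subseteq\mathcal A$, define
$$\operatorname{cost}(a,J)=\frac1k\sum_i\max\big\{a_i,\mathbb 1[i\in{\textstyle\bigcup}J]\big\}-(1-\delta)|J|,$$
$$V_B(a)=\min\Big\{1,\ \min_{J\subseteq\mathcal A\setminus B,\ |J|\le K}\operatorname{cost}(a,J)\Big\}.$$
For $|J|\le2K$, the intersection bound gives
$$\operatorname{cost}(a,J)\ge\delta|J|-\eta|J|^2/2\ge\delta|J|/2.$$
Thus $V_B\ge0$, and the cost is at least $1$ when $K<|J|\le2K$. The function $V_B$ is a minimum of affine functions with slopes in $[0,1/k]$, so it is monotone and concave.

We next check that $V_B(a)+V_B(a')\ge V_B(a\vee a')+V_B(a\wedge a')$. If either term on the left equals $1$, this follows from monotonicity. Otherwise, let $J$ and $J'$ be minimizers. Comparing coordinate by coordinate gives
$$\operatorname{cost}(a,J)+\operatorname{cost}(a',J')\ge\operatorname{cost}(a\vee a',J\cup J')+\operatorname{cost}(a\wedge a',J\cap J').$$
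Each cost on the right is at least the corresponding value of $V_B$, also when $|J\cup J'|>K$. Being submodular and concave, $V_B$ has diminishing returns.

Two further properties hold:
$$V_B(\mathbf 1_A)=1\quad\text{for }A\in B,\tag{4}$$
$$V_B(a)\le y(a)-\sum_{A\in J}(a_A-\delta)\quad\text{for }J\subseteq\mathcal A\setminus B,\ |J|\le K.\tag{5}$$
For (4), every admissible $J$ has $\operatorname{cost}(\mathbf 1_A,J)\ge1+\delta|J|-\eta\binom{|J|+1}2\ge1$. For (5), bound $\frac1k\sum_{i\in\bigcup J}(1-a_i)$ by $\sum_{A\in J}(1-a_A)$.

**Smoothing.** Let $\rho=\delta/d^2$, and set
$$\widetilde V_B(a)=\mathbb E\,V_B\big((1-\rho)a+\tfrac\rho2(U\mathbf 1+\zeta)\big).$$
Here $U$ is uniform on $[0,1]$, and $\zeta$ is independent with a smooth density compactly supported in $(0,1)^{dk}$. Then $\widetilde V_B\in\mathcal F_1$ is smooth, its partial derivatives lie in $[0,1/k]$, and $|\widetilde V_B-V_B|\le\delta/d$. Its Hessian entries are nonpositive, so integrating over $U$ bounds each absolute row sum by $2/(\rho k)$.

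**The instance.** For each $i\in[dk]$, introduce a vector $a^i\in[0,1]^{dk}$ and $k$ further variables with mean $b_i$. The dimension is $n=d(d+1)k^2$. Define
$$f_B=\frac1k\sum_{i=1}^{dk}\widetilde V_B(a^i)(1-b_i).$$
This function is nonnegative with nonpositive Hessian entries, so $f_B\in\mathcal F_\sim$. Its partial derivatives and absolute Hessian row sums are $O_{d,\delta}(1/k^2)$. Since any constraint has diameter at most $\sqrt n$, both $S$ and $L\operatorname{diam}(C)^2$ will be bounded independently of $k$.

Let $C$ be the convex hull of the following points, where the $k$ variables defining $b_i$ are all equal:

- the point $x^0$, with $a^i=0$ and $b_i=h$ for all $i$;
- for each $A\in\mathcal A$, the point $x^A$, with $a^i=\mathbb 1[i\in A]\,\mathbf 1_A$ and $b_i=\mathbb 1[i\notin A]$.

The average of the $b_i$ is at least $h$ at each of these points, and $\|x^0\|_\infty=h$. Hence $h(C)=h$. By (4), $f_B(x^A)\ge1-\delta$ for $A\in B$.

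**The lists.** For each $x\in C$, fix a representation $x=(1-t)x^0+\sum_At_Ax^A$ with $t=\sum_At_A$. Let $H(x)=\{A:t_A\ge\sqrt\delta\}$, which has at most $\delta^{-1/2}\le K$ members. Put
$$m_i=\sum_{A\ni i}t_A,\qquad l_i=\sum_{A\ni i,\ A\notin H(x)}t_A.$$
Then $y(a^i)=m_i$ and $1-b_i=(1-t)(1-h)+m_i$. Taking $J=\emptyset$ in (5) gives $f_B(x)\le1+\delta$.

Suppose that $B\cap H(x)=\emptyset$, and let $J_i=\{A\in H(x):i\in A\}$. Since $(a^i)_A\ge t_A$ for $A\ni i$, inequality (5) gives $V_B(a^i)\le l_i+\delta|J_i|$. Therefore
$$\begin{aligned}f_B(x)&\le\frac1k\sum_il_i\big((1-t)(1-h)+m_i\big)+\delta|H(x)|+\delta\\&\le t(1-t)(1-h)+\sum_{A\notin H(x)}t_A(t_A+\eta)+\sqrt\delta+\delta\\&\le\frac{1-h}4+4\sqrt\delta.\end{aligned}$$
Lemma 5 applies with $\ln|\mathcal A|=\Omega(k)=\Omega(\sqrt n)$. ∎

## Appendix E. Proofs in Section 4.3

Write $r=1/c$ and $\beta=\beta(c)$. We use the measured greedy inequality of Feldman et al. (2011): for $f\in\mathcal F_1$ and $x_i(\tau)=1-e^{-\tau p_i}$,
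$$f(x(\tau))\ge(1-e^{-\tau})f^+(p).\tag{6}$$
Indeed, if $Y$ attains $f^+(p)$ and $\odot$ is the coordinatewise product, then
$$\frac d{d\tau}f(x)=\mathbb E\langle\nabla f(x),Y\odot(\mathbf 1-x)\rangle\ge\mathbb Ef\big(x+Y\odot(\mathbf 1-x)\big)-f(x)\ge f^+(p)-f(x).$$
At $\tau_0=-r\ln(1-c)$, inequality (6) gives $f(c\mathbf 1)\ge\beta f^+(c\mathbf 1)$.

### E.1 Proof of Lemma 3

Suppose that the infimum of $f(c\mathbf 1)/f^+(c\mathbf 1)$ is $\beta$. We show that $r$ is an integer.

Let $Y$ attain $f^+(c\mathbf 1)$. Replace each coordinate by the mean of many copies, and replace $Y_i$ by conditionally independent Bernoulli($Y_i$) copies. This preserves $f(c\mathbf 1)$ and changes $\mathbb Ef(Y)$ arbitrarily little. After scaling, we obtain a sequence $f_\nu\in\mathcal F_1$, each with a Boolean random vector $Y$, such that
$$\mathbb EY=c\mathbf 1,\qquad\mathbb Ef_\nu(Y)=1,\qquad f_\nu(c\mathbf 1)\to\beta.$$

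**Step 1: A limit functional.** Let $Y^1,Y^2,\dots$ be independent copies of $Y$. For $z:2^{[R]}\to[0,1]$, define
$$Q_\nu(z)=1-\mathbb Ef_\nu(X),\qquad X_i=1-z\big(\{j\le R:Y_i^j=1\}\big).$$
Viewing $z$ as a function of more than $R$ bits does not change $Q_\nu(z)$. Let $\mu$ be the $c$-biased product measure, and let $e_j(\omega)=\mathbb 1[j\in\omega]$.

The functional $Q_\nu$ is nondecreasing, has increasing increments, and satisfies $Q_\nu(1-e_j)=0$. If $z$ does not depend on bit $j$, independence gives
$$\langle\nabla Q_\nu(z),ze_j\rangle=c\,\langle\nabla Q_\nu(z),z\rangle.\tag{7}$$

Put $q_\nu(t)=Q_\nu(t\mathbf 1)$. Convexity along nonnegative directions gives $Q_\nu(t(1-e_1))\le(1-t)Q_\nu(0)\le0$. With (7), it also gives $ct\,q_\nu'(t)\ge q_\nu(t)-Q_\nu(t(1-e_1))$. Hence
$$\big(q_\nu(t)/t^r\big)'\ge r(1-t)\,|Q_\nu(0)|\qquad(0<t\le1).$$
The ratio $q_\nu(t)/t^r$ is at most $1$ at $t=1$, and it tends to $1$ at $t=1-c$. It follows that $Q_\nu(0)\to0$, and that $q_\nu(t)\to t^r$ on $[1-c,1]$.

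Fix $b=1-c/2$. For $z\le b$ and large $\nu$,
$$0\le\partial_\omega Q_\nu(z)\le\partial_\omega Q_\nu(b\mathbf 1)=\mu(\omega)q_\nu'(b)\le\frac{\mu(\omega)}{1-b}=2r\mu(\omega).$$
By the Arzelà–Ascoli theorem and a diagonal argument over $R$, a subsequence converges to a functional $Q$. Its domain is the set of all $[0,b]$-valued functions of finitely many bits. It has the following properties.

- **(a)** $Q$ has increasing increments and is convex along nonnegative directions.
- **(b)** $|Q(z)-Q(z')|\le2r\|z-z'\|_{L_1(\mu)}$.
- **(c)** $Q(z)=0$ if $ze_j=0$ for some $j$.
- **(d)** $Q(t\mathbf 1)=t^r$ for $t\in[1-c,b]$.
- **(e)** If $z$ does not depend on bit $j$, $0<s\le1$, $s'>0$ and $(1+s')z\le b$, then
$$\frac{Q(z)-Q(z-sze_j)}s\le c\,\frac{Q((1+s')z)-Q(z)}{s'}.$$

Property (c) holds because such a $z$ satisfies $Q_\nu(0)\le Q_\nu(z)\le Q_\nu(1-e_j)=0$. Property (e) holds for each $Q_\nu$ by (7) and convexity.

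Take $s=1$ and an unused bit $j$ in (e), and let $s'\to0$. With (c), this shows that for every $z$,
$$\lambda\mapsto Q(\lambda z)/\lambda^r\ \text{ is nondecreasing on }(0,1].\tag{8}$$
Call $z$ *tight* if this ratio is constant on $[\lambda_0,1]$, where $\lambda_0=(1-c)/b$. By (d), the constant function $b$ is tight.

**Step 2: Tightness spreads to boxes.** Let $z$ be tight and independent of bit $j$. Consider the box
$$\mathcal B=\{z':z(1-e_j)\le z'\le z\},$$
in any finite number of bits. For $\lambda\in[\lambda_0,1)$, apply (e) at $\lambda z$ and let $s'\to0$. Since $cr=1$, we obtain
$$Q\big(\lambda z(1-se_j)\big)\ge(1-s)Q(\lambda z).$$
Convexity and (c) give the reverse inequality. By Lemma 7, the map $z'\mapsto Q(\lambda z')$ is affine on $\mathcal B$. By continuity, this also holds at $\lambda=1$.

For $z'\in\mathcal B$, let $z''=z+z(1-e_j)-z'\in\mathcal B$. Then
$$Q(\lambda z')+Q(\lambda z'')=\lambda^rQ(z)\qquad(\lambda_0\le\lambda\le1).$$
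After division by $\lambda^r$, both terms on the left are nondecreasing by (8), and their sum is constant. So every $z'\in\mathcal B$ is tight.

**Step 3: Every function is tight.** Let $z$ depend on the first $R$ bits. Let $z^{(M)}$ equal $z$ when at least one of the bits $R+1,\dots,R+M$ is set, and equal $b$ otherwise. Then $z^{(0)}=b$ is tight. Each $z^{(M)}$ lies in the box of $z^{(M-1)}$ for bit $R+M$, so all of them are tight. Since $\|z^{(M)}-z\|_{L_1(\mu)}\le(1-c)^M$, property (b) shows that $z$ is tight.

**Step 4: A degree bound.** Fix $R$. Let $\mathcal O$ be the nonempty open convex set of functions $z:2^{[R]}\to(0,b)$ that strictly decrease under inclusion. For $z\in\mathcal O$ and $j\le R$, the function $\omega\mapsto z(\omega\setminus\{j\})$ is tight and independent of bit $j$. Its box contains every member of $\mathcal O$ that agrees with $z$ on the sets not containing $j$.

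By Step 2, on $\mathcal O$ the functional $Q$ is jointly affine in the variables $(z(\omega))_{\omega\ni j}$ when the others are fixed. Hence, in the sense of distributions,
$$\partial_\omega\partial_{\omega'}Q=0\ \text{ on }\mathcal O\qquad\text{whenever }\omega\cap\omega'\ne\emptyset.$$

Let $m=\lfloor r\rfloor$ and $\mathcal U=\{\omega:|\omega|>R/(m+1)\}$. Among any $m+1$ members of $\mathcal U$, with repetitions allowed, two intersect. Therefore
$$\Big(\sum_{\omega\in\mathcal U}\partial_\omega\Big)^{m+1}Q=0\ \text{ on }\mathcal O.$$
Since $Q$ is continuous, it is a polynomial of degree at most $m$ on every segment of $\mathcal O$ parallel to $\mathbf 1_{\mathcal U}$.

The segment $z_t=b-(b-t)\mathbf 1_{\mathcal U}$, for $t\in[1-c,b]$, lies in the closure of $\mathcal O$. Contracting it slightly toward a point of $\mathcal O$ gives parallel segments inside $\mathcal O$. Passing to the limit, $t\mapsto Q(z_t)$ is also a polynomial of degree at most $m$.

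Finally, $c>1/(m+1)$, so $\mu(\mathcal U)\to1$ as $R\to\infty$. By (b) and (d), these polynomials converge uniformly to $t^r$ on $[1-c,b]$. Thus $t^r$ is a polynomial on this interval, and $r$ is an integer. ∎

### E.2 Proof of Theorem 5

To bound $\Gamma$ from below, it suffices to map each feasible $p$ to a feasible $x$, independently of $f$, with a lower bound on $f(x)/f^+(p)$. Since $f^+$ is monotone, we may assume that the coordinates of $p$ have mean exactly $c$.

By Jensen's inequality, $x(\tau_0)$ is feasible, so (6) gives $\Gamma\ge\beta$. If $r$ is an integer, the function $1-\prod_{i=1}^r(1-x_i)$ under the constraint $\sum_ix_i\le1$ has symmetry gap $\beta$. Proposition 1 then gives $\Gamma=\beta$.

Now suppose that $r$ is not an integer. Choose $0<\zeta<\min\{c,1-c\}$ with
$$\frac{c-\zeta}{c+\zeta}(\beta+\delta_c)>\beta,$$
and let $\sigma^2=\frac1n\sum_i(p_i-c)^2$.

*Case 1: $\sigma^2\ge\zeta^3$.* The functions $s\mapsto1-e^{-\tau s}$, for $\tau\in[\tau_0,\tau_0+1]$, are uniformly strongly concave on $[0,1]$. So for some $a=a(c)\in(0,1]$,
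$$\frac1n\sum_ix_i(\tau)\le1-e^{-\tau c}-a\sigma^2\le c+(\tau-\tau_0)-a\zeta^3.$$
Thus $x(\tau_0+a\zeta^3)$ is feasible. By (6), it gives the ratio $1-e^{-\tau_0-a\zeta^3}>\beta$.

*Case 2: $\sigma^2<\zeta^3$.* The set $E=\{i:p_i>c+\zeta\}$ has at most $\zeta n$ elements. Let $x$ equal $1$ on $E$ and $c-\zeta$ elsewhere, which is feasible. Let $f_E\in\mathcal F_1$ be $f$ with the coordinates in $E$ fixed to $1$. Monotonicity, nonnegativity and concavity give
$$f^+(p)\le f_E^+((c+\zeta)\mathbf 1)\le\frac{c+\zeta}cf_E^+(c\mathbf 1),\qquad f(x)\ge\frac{c-\zeta}cf_E(c\mathbf 1).$$
By Lemma 3, the ratio is at least $\frac{c-\zeta}{c+\zeta}(\beta+\delta_c)>\beta$.

Both ratios depend only on $c$, so $\Gamma>\beta$. ∎

### E.3 Proof of Proposition 2

Fix a small $\delta>0$. For $a,b\in[0,1]$, put $w=ca+(1-c)b$, and define
$$P_0=\big(1-(1-\delta)w\big)^r,\qquad P_1=\big(1-(1-\delta)a\big)\big(1-(1-\delta)b\big)^{r-1}.$$
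Both functions are smooth and nonincreasing. Their Hessian entries are nonnegative because $r\ge2$. They agree in value and gradient on the line $a=b$. Hence $P_1-P_0=O(|a-b|^2)$, and its gradient is $O(|a-b|)$.

Let $\psi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $\psi=\psi_0(1+\varepsilon\ln|a-b|)$, with $\psi=0$ when $a=b$, and define
$$J=1-(1-\psi)P_0-\psi P_1+\delta(1-e^{-w}).$$
In the gradient and Hessian of $J$, the terms containing derivatives of $\psi$ are $O(\varepsilon)$. For small $\varepsilon$, the derivatives of the last summand dominate them. Since $J(0,0)=0$, we obtain $J\in\mathcal F_1$.

Choose a uniformly random $A\subseteq[n]$ of size $cn$. Let $f_A(x)=J(a,b)$, where $a$ and $b$ are the means of $x$ on $A$ and on its complement. Then $f_A(\mathbf 1_A)\ge1-\delta$, $f_A\le2$, and $\|\nabla f_A\|_2=O(n^{-1/2})$. Whenever $|a-b|<e^{-1/\varepsilon}$, the value and gradient of $f_A$ equal those of
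$$f_0=1-P_0+\delta(1-e^{-w}).$$
The function $f_0$ does not depend on $A$, and it is at most $\beta+\delta$ on the feasible set.

Run an algorithm with $q$ queries on $f_0$. By Hoeffding's inequality, all its queries and its output satisfy $|a-b|<e^{-1/\varepsilon}$, except with probability $(q+1)e^{-\Omega(n)}$. Outside that event, its run on $f_A$ is identical. Its expected value on $f_A$ is therefore at most
$$\beta+\delta+2(q+1)e^{-\Omega(n)}.$$
Choosing $\delta$ with $\alpha(1-\delta)>\beta+\delta$ forces $q=e^{\Omega(n)}$. Scaling by a constant normalizes the functions. ∎
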